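\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{The orbit problem in polylogarithmic time per update\\ over groups of small rank and width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model checker that uses symmetry reduction must decide, after every
transition, whether the new configuration lies in the orbit of one seen
before. Lin and Zhou showed that two configurations of $n$ processes can be
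compared in linear time when the symmetry group is cyclic. A transition,
however, typically changes only a few processes. We show that orbits can be
recognised without reading the others. After polynomial-time preprocessing of
the group, our deterministic data structure changes one letter of any stored
configuration and names the orbit of the result, in worst-case time
polylogarithmic in $n$ and in the number of updates. This holds for every cyclic
group, for every nilpotent group of polylogarithmic rank, and for every group of
polylogarithmic rank whose composition factors have bounded order, in any
permutation action. (A group has rank at most $r$ if each subgroup has $r$
generators.) In general the update time is polynomial in these logarithms, the
rank, and a parameter that we call width, which equals $1$ for nilpotent groups.
Under the online matrix-vector conjecture, a polynomial dependence on the rank
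is necessary even for abelian groups.

\smallskip\noindent
\textbf{Keywords:} symmetry reduction, model checking, orbits, dynamic strings,
nilpotent groups
\end{abstract}

\section{Introduction}
\label{sec:intro}

Symmetry reduction \cite{CEFJ96,ES96,ID96} shrinks the state space of a
concurrent system by exploring one configuration from each class of symmetric
ones. A configuration of $n$ processes is a string of length $n$, and the
symmetries form a group $G$ that permutes its positions. The \emph{orbit
problem} asks whether some element of $G$ carries one given string to another.
A model checker faces this question after each transition, and has to answer it
for the new configuration against all the stored ones.

\begin{framed}
\begin{example}
\label{ex:token}
\textbf{Passing tokens in a network.} Each of $n$ processes may hold a token,
and a transition hands one token to a neighbour. Thus a transition changes at
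most two letters. On a ring, the symmetries form a dihedral group. On an
$a\times a$ torus, they include the group $\Z_a^2$ of translations, extended by
the eight symmetries of the square. On the cube-connected cycles, with $n=k2^k$,
they include $\Z_2^k$ extended by a dihedral group of order $2k$.

Without symmetry reduction, a hash value of the configuration can be updated by
looking at the two changed letters. With symmetry reduction, the usual method
first computes a representative of the orbit. This reads all $n$ letters, and
moving one token can change the representative almost everywhere.
\end{example}
\end{framed}

The orbit problem is at least as hard as graph isomorphism \cite{CEFJ96}.
Babai solved it in quasipolynomial time \cite{Bab16}, and a recent preprint gives
the bound $n^{O(\log n)}$ \cite{HJ26}. It is solvable in polynomial time for
groups with restricted composition factors \cite{Luks82,BL83}, although finding
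the lexicographically least string of an orbit is NP-hard already for abelian
groups \cite{BL83}. Polynomial time is too slow for a step that is repeated so
often. Work in model checking has therefore concentrated on special groups: small
groups, full symmetric groups, and their disjoint and wreath products
\cite{CEJS98,DM09}. Lin and Zhou \cite{LZ14} gave a linear-time algorithm for all
cyclic groups, whose order can be superpolynomial in $n$, and asked for further
classes with such lightweight algorithms.

Linear time is optimal for an isolated pair of strings, but the configurations
met by a model checker are not isolated. Each is a small modification of an
earlier one. Incremental hashing \cite{NR08} and tree compression \cite{LPW11}
exploit this when $G$ is trivial. Data structures for dynamic strings
\cite{MSU97,GKKLS18,KK22} provide the tools for the rotations of a single ring.
We know of no earlier sublinear bound for cyclic groups in general. This leads
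to the question of the present paper: for which groups can symmetry reduction be
carried out at polylogarithmic cost per transition?

\head{Contributions.}
We study the \emph{dynamic orbit problem}. An update takes any stored string,
changes one letter, stores the result, and returns an integer \emph{name}. Two
strings must get the same name exactly when they lie in the same orbit. One
table lookup then compares a configuration with all earlier ones.

Our main result (Theorem~\ref{th:main}) is a deterministic solution with
worst-case update time $(rwL)^{O(1)}$, after preprocessing in time polynomial in
$n$ and $w$. Here $r$ is the rank of $G$, $w$ is the \emph{width} of a given
composition series of $G$, and $L$ is logarithmic in $n$, $w$ and the number of
updates. A series has width at most $w$ if each of its factors is centralised by
a subgroup of index at most $w$. Neither parameter depends on how $G$ acts. A
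series of small width can be found in polynomial time for the following groups
(Theorem~\ref{th:width}).
\begin{center}
\begin{tabular}{ll}
\hline
Group & Time per update\\
\hline
cyclic or dihedral, of any order & $L^{O(1)}$\\
abelian with $r$ generators & $(rL)^{O(1)}$\\
rank $r$, with a nilpotent normal subgroup of index $j$ & $(rjL)^{O(1)}$\\
rank $r$, all composition factors of order at most $d$ ($d$ fixed) & $(rL)^{O_d(1)}$\\
\hline
\end{tabular}
\end{center}
Since $r\le\log|G|$, the time is polylogarithmic for all nilpotent groups of
quasipolynomial order. It is also polylogarithmic for the three groups of
Example~\ref{ex:token}. The bounds survive disjoint and wreath products, in which
full symmetric groups may take part (Corollary~\ref{cor:products}). A search that
follows $E$ transitions, each changing $O(1)$ letters, thus spends time
$(n+E)(rwL)^{O(1)}$ on symmetry reduction after preprocessing. Reading each
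configuration would cost $nE$.

Theorem~\ref{th:lower} shows that update time $r^{1-\varepsilon}L^{O(1)}$ is
impossible for abelian groups, unless the online matrix-vector conjecture fails.
We have no lower bound in terms of the width. In particular, we do not obtain
polylogarithmic time for all solvable groups of small rank
(see Section~\ref{sec:future}).

Like Lin and Zhou, we reduce to rotations of ordinary strings. The difficulty is
that the entries of our rings are themselves configurations, which the group
moves in a coupled way. We encode such a ring as an ordinary circular string
that determines its orbit, and in which one update changes at most $1+\log|G|$
symbols (Lemmas~\ref{lm:complete} and~\ref{lm:local}). This encoding is a
group-theoretic relative of Baker's encoding for parameterised matching
\cite{Baker96}. We also borrow the representation of objects by labelling cosets
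\cite{BL83,SW19}, the up and down steps of Schmalz's subgroup ladders
\cite{Sch90}, the duels of Iliopoulos and Smyth \cite{IS92}, and the
divide-and-conquer method for linear groups of Luks and Miyazaki
\cite{Luks92,LM11}.

\head{Organisation.}
Section~\ref{sec:prelim} defines the problem and the parameters.
Section~\ref{sec:reduce} gives the data structure, with a running time that
depends on $\log|G|$. Section~\ref{sec:rank} replaces $\log|G|$ by the rank,
bounds the width, and proves the lower bound. Section~\ref{sec:future} lists open
problems.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{General notations.}
We write $[n]=\{1,\dots,n\}$, and logarithms have base $2$. Letters are
nonnegative integers. A permutation $g\in\Sym_n$ acts on a string $\vv$ by
$(g\vv)_j=\vv_{g^{-1}(j)}$. For $O\subseteq[n]$, the restriction $\vv|_O$ is a
function with domain $O$, and $g(\vv|_O)=(g\vv)|_{gO}$.

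\head{Groups.}
All groups are finite and act on the left. Subgroups are given by generators, and
cosets by a subgroup and one element. We use the standard polynomial-time
algorithms for permutation groups and their quotients \cite{Seress,KL90}. The
\emph{rank} of $G$ is the least $r\ge1$ such that every subgroup of $G$ can be
generated by $r$ elements. The groups of rank $1$ are the cyclic groups, and an
abelian group with $r$ generators has rank at most $r$.

\begin{definition}
Let $G=U_0\rhd U_1\rhd\dots\rhd U_\ell=1$ be a composition series. Let $C_i$
consist of the elements of $G$ that normalise $U_{i-1}$ and $U_i$ and act
trivially on $U_{i-1}/U_i$ by conjugation. The \emph{width} of the series is the
least $w\ge1$ such that $|G:C_i|\le w$ for all $i$.
\end{definition}

For each $i$, fix an epimorphism $\varphi_i\colon U_{i-1}\to T_i$ with kernel
$U_i$, taking $T_i=\Z_p$ if the factor is abelian. A \emph{step of level $i$} is
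a conjugate of $\varphi_i$, that is, a map $u\mapsto\varphi_i(g^{-1}ug)$ with
domain $gU_{i-1}g^{-1}$. The stabiliser of $\varphi_i$ is $C_i$, so there are at
most $w$ steps of each level. The \emph{subgroups of level $i$} are the
conjugates of $U_i$. They are the kernels of the steps of level $i$ (if $i>0$)
and the domains of the steps of level $i+1$ (if $i<\ell$). Hence there are at
most $w$ of them.

A level $i$, and each step of that level, is \emph{small} if $|T_i|\le w$ and
\emph{large} otherwise. If $T_i$ is nonabelian, then $U_{i-1}\cap C_i=U_i$ and so
$|T_i|\le w$. Thus every large step maps onto some $\Z_p$ with $p$ prime.

\head{The dynamic orbit problem.}
The group $G\le\Sym_n$ is given in advance and may be preprocessed. We then
maintain a growing collection of strings, called \emph{versions}, which
initially contains only $0^n$. An \emph{update} specifies a version, a position
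$j$ and a letter. It creates a new version with that letter at position $j$, and
leaves all old versions available. It returns a handle to the new version and
its \emph{name}. Two versions must have equal names if and only if they lie in
the same $G$-orbit. An arbitrary string can be entered by $n$ updates.

\head{Dynamic strings.}
We use the following result of Mehlhorn, Sundar and Uhrig.

\begin{proposition}[\cite{MSU97}]
\label{prop:msu}
A collection of strings can be maintained deterministically under creating a
one-letter string, concatenating two strings, and splitting a string at a given
position, without destroying the arguments. Each string has an integer
signature, and two strings are equal if and only if their signatures are. An
operation takes time polylogarithmic in the length of the strings and in the
number of operations so far.
\end{proposition}

In particular, we can replace a letter or rotate a string in polylogarithmic
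time. By binary search we can also compare two substrings lexicographically.

\head{Complexity analysis.}
Let $m$ be the number of updates so far, and put $L=\log(nw(m+2))$. We use a RAM
in which letters, names and addresses have $O(L)$ bits. Input generating sets
are assumed to have size polynomial in $n$. We make no attempt to optimise
exponents.

The data of a version will be an array of size polynomial in $n$ and $w$. We
store it in a balanced binary tree and copy the path to each cell that is written
\cite{DSST89}. This preserves the old versions at a cost of $O(L)$ per access,
so we may describe an update as if it were made in place. Two structures are
shared by all versions and only grow. One is that of
Proposition~\ref{prop:msu}. The other is the \emph{dictionary}, a balanced search
tree that gives each new key the next serial number and returns the same number
whenever that key recurs.

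\section{Reducing to rotations of dynamic strings}
\label{sec:reduce}

Our main theorem is the following.

\begin{theorem}
\label{th:main}
Let $G\le\Sym_n$ have rank $r$, and let a composition series of $G$ of width $w$
be given. After preprocessing in time polynomial in $n$ and $w$, the dynamic
orbit problem for $G$ can be solved deterministically in worst-case time
$(rwL)^{O(1)}$ per update.
\end{theorem}

In this section we prove it with $\log|G|$ in place of $r$. Call a computation
\emph{cheap} if, after the preprocessing, it takes time polynomial in $w$, $L$,
$\log|G|$ and the length of its input. Note that $\ell\le\log|G|$.

\subsection*{Computing in the group}

We cannot afford to write down a permutation, so we first set up the usual
sifting procedures on short encodings.

\begin{lemma}
\label{lm:arith}
There are an encoding and a linear order of the elements of $G$ for which the
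following are cheap.
\begin{enumerate}
\item[(a)] Multiplying, inverting, applying an element to a step, and evaluating
a step on an element of its domain.
\item[(b)] For a subgroup $M$: testing membership, finding at most $w\ell$
generators, forming normal closures in $M$, and finding the least element of a
left or right coset of $M$.
\item[(c)] For $M'\lhd M$ of prime index $p>w$: evaluating an isomorphism
$M/M'\to\Z_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Store the transversals of a strictly decreasing chain of point stabilisers,
together with their inverses. Every element is uniquely a product of at most
$\log|G|$ transversal elements, and we encode it by their indices. To bring a
product of stored permutations into this form, it suffices to follow the at most
$\log|G|$ base points. A homomorphism is evaluated by storing its values on the
transversals. We do this for the action on steps, and for each step, using a
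stabiliser chain of its domain.

(b) We build a table of elements of $M$. Its entries of level $i$ lie in
$U_{i-1}\setminus U_i$. A small level has at most one entry for each value of
$\varphi_i$, and a large level has at most one entry. To \emph{sift} an element,
pass through the levels $1,\dots,\ell$. At each level, divide it on the left by
the entry, or for a large level the power of the entry, that has the same value
under $\varphi_i$. Nothing is done if this value is trivial. If no suitable entry
exists, the current element becomes a new entry.

Sift the generators of $M$. Then sift all products of two entries, all conjugates
of one entry by another, and the $|T_i|$th power of the entry of each large level
$i$. There are never more than $w\ell$ entries, so this is cheap. At the end,
let $M_i$ be the set of elements of $U_i$ that sift to $1$. By downward induction
on $i$, it is the group generated by the entries of levels greater than $i$.
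Indeed, the entries of level $i$ normalise $M_i$, and they or their powers
represent the nonidentity elements of a group modulo $M_i$. Hence $M_0=M$ and
$M_i=M\cap U_i$. This gives the generators and the membership test. Normal
closures are found by adding conjugates until the group stops growing.

Each $g\in G$ is uniquely $t_1\cdots t_\ell$, with $t_i$ in a fixed transversal of
$U_i$ in $U_{i-1}$. Order $G$ lexicographically by
$(\varphi_1(t_1),\dots,\varphi_\ell(t_\ell))$. The elements of $gM$ with given
$t_1,\dots,t_{i-1}$, if there are any, form a left coset of $M_{i-1}$. Their next
coordinate ranges over a coset of $\varphi_i(M_{i-1})$, which has at most $w$
elements or is all of $\Z_p$. So the least element is found greedily. A right
coset of $M$ is a left coset of a conjugate of $M$.

(c) The groups $\varphi_i(M\cap U_{i-1})$ and $\varphi_i(M'\cap U_{i-1})$ differ
for exactly one $i$, and $T_i=\Z_p$ for this $i$ because $p>w$. Sifting $g\in M$
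through the first $i-1$ levels of the table of $M'$ gives an element of
$M'g\cap U_{i-1}$. Its value under $\varphi_i$ depends only on $M'g$, and defines
the isomorphism.
\end{proof}

With Schreier generators, it follows that orbits of size at most $w$, and
stabilisers of their points, are cheap whenever the action is cheap. The next
lemma handles orbits of any size.

\begin{lemma}
\label{lm:coset}
Given $A,B\le G$ and $g\in G$, one can cheaply compute an element $a\in A$ and the
stabiliser of $agB$ in $A$, in such a way that the coset $agB$ depends only on
$A$, $B$ and $AgB$. In particular, $A\cap B$ is cheap.
\end{lemma}

\begin{proof}
We first explain how to compare orbits in $G/B$. Let $\varphi$ be a step with
domain $U$ and kernel $U'$, and let $h\in G$. Let $C$ be the stabiliser of
$\varphi$ in $hBh^{-1}$, and let $t_1,\dots,t_k$ be a right transversal of $C$ in
$hBh^{-1}$. Then $k\le w$, the products $UC$ and $U'C$ are groups, and
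\begin{equation}
\label{eq:union}
UhB=\bigcup_{j=1}^k(UC)\,t_jh,\qquad U'hB=\bigcup_{j=1}^k(U'C)\,t_jh .
\end{equation}
So the least elements of these two sets are cheap. We use them to identify and to
order the orbits of $U$ and of $U'$ on $G/B$. We also fix an order on the steps.

To \emph{normalise} a point $x$ of a $G$-set is to find a point $x^*\in Ax$ that
depends only on $Ax$, together with the coset $\{a\in A:ax=x^*\}$. Put $y=gB$. We
normalise the pair $(U,Uy)$ for every subgroup $U$ of level $0,1,\dots,\ell$ in
turn. At level $0$ the pair is fixed by $A$. At level $\ell$ we obtain the
required answer.

Let $U'$ have level $i>0$. For each step $\varphi$ with kernel $U'$, and with
domain $U$ say, we normalise $(\varphi,U'y)$ in three stages.
\begin{enumerate}
\item Apply an element that normalises $(U,Uy)$.
\item Using the stabiliser in $A$ of the result, move the step to the least step
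in its orbit.
\item Denote the translated step, its domain and kernel, and the translated point
again by $\varphi$, $U$, $U'$ and $hB$. The stabiliser $A'$ of $(\varphi,UhB)$ in
$A$ permutes the $U'$-orbits inside $UhB$. Move $U'hB$ to the least member of its
$A'$-orbit.
\end{enumerate}
Each stage uses the full stabiliser of what has been normalised before it. So the
outcome depends only on the $A$-orbit of the original pair.

The first stage was computed at level $i-1$, and the second is cheap. The third
is cheap if there are at most $w$ orbits of $U'$ inside $UhB$. Otherwise
$\varphi$ maps onto $\Z_p$ with $p>w$, and there are exactly $p$ such orbits,
namely $u^eU'hB$ for $e\in\Z_p$, where $\varphi(u)=1$. Since $C$ centralises
$U/U'$, the group $U'C$ is normal in $UC$. It has index $p$, because it fixes
$U'hB$ and $u$ does not. By \eqref{eq:union} and Lemma~\ref{lm:arith}(c), we can
therefore find the index $e$ of the orbit that contains a given element of $UhB$.
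Each $a\in A'$ fixes $\varphi$, so it acts by $e\mapsto e+c(a)$, where
$c\colon A'\to\Z_p$ is a cheap homomorphism. If $c=0$, there is nothing to do.
Otherwise choose a generator $b$ with $c(b)\neq0$. A power of $b$ moves $U'hB$ to
the orbit containing the least element of $UhB$. The new stabiliser is $\ker c$.
It is the normal closure of $b^p$ and the elements $ab^{-c(a)/c(b)}$, for $a$
among the generators of $A'$.

Finally, let $(\varphi^*,O^*)$ be the least outcome over all steps with kernel
$U'$, and set $(U',U'y)^*=(\ker\varphi^*,O^*)$. If $a\in A$ maps $(U',U'y)$ to
this pair, then $a^{-1}\varphi^*$ is a step with kernel $U'$. So the required
coset is the union of the at most $w$ cosets that gave the least outcome.

For the last assertion, take $g=1$ and conjugate the stabiliser of $aB$ by
$a^{-1}$.
\end{proof}

\subsection*{Records}

An \emph{object} is a point of a $G$-set. When the algorithm first meets an orbit
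of objects, the orbit receives a name and a \emph{base point} $x_0$. Neither
changes afterwards, and the base point is never written down. The \emph{record}
of an object $x$ consists of the name of its orbit and the coset
\[
\{g\in G: gx_0=x\}=g_xB,\qquad\text{where $B$ is the stabiliser of $x_0$.}
\]
A record is short, however large the object is. It gives the stabiliser
$g_xBg_x^{-1}$ of $x$. All names are drawn from the dictionary. Each key includes
a tag for the construction that produced it, so that objects of different kinds
never share a name.

\begin{lemma}
\label{lm:records}
The following are cheap.
\begin{enumerate}
\item[(a)] \emph{Pairing}: computing the record of $(x,y)$ from those of $x$ and
$y$.
\item[(b)] \emph{Forgetting}: for a fixed equivariant surjection $f$, computing
the record of $x$ from the records of all members of $f^{-1}(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
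(a) Let the cosets be $gA$ and $hB$, so that $(x,y)=g(x_0,g^{-1}hy_0)$. The orbit
of $(x,y)$ corresponds exactly to the two names and the double coset $Ag^{-1}hB$.
Apply Lemma~\ref{lm:coset} to obtain $zB=ag^{-1}hB$, with $z$ least in its coset,
and the stabiliser $A'$ of $zB$ in $A$. The key is the two names followed by $z$.
The base point is $(x_0,zy_0)$, and the coset is $ga^{-1}A'$.

(b) The set of orbits that meet $f^{-1}(x)$ depends only on the orbit of $x$, and
each of them determines the orbit of $x$. Use the least of their names as the
key. If $y_0$ is the base point for that name, take $f(y_0)$ as the new base
point. Then $gf(y_0)=x$ if and only if $gy_0\in f^{-1}(x)$. So the new coset is
the union of the cosets in the records with the least name.
\end{proof}

A \emph{box} is a pair $(U,O)$, where $U$ is a subgroup of some level and $O$ is
an orbit of $U$ on $[n]$. Each position lies in at most $w$ boxes of each level.
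For the current string $\vv$ and every box, we store the record of
\[
X(U,O)=(U,\vv|_O).
\]
At level $\ell$ the box is a single position $j$. The key consists of the orbit
$Gj$ and the letter $\vv_j$, and the coset is precomputed. The records of all
steps are precomputed too. At level $0$ the boxes are the orbits of $G$. We place
them at the leaves of a balanced binary tree, whose inner nodes store the
pairing of their children. The root holds the record of $\vv$, and hence its name.

Algorithm~\ref{algo:update} repairs these records after an update. The record of
$X(U,O)$ is obtained by forgetting $\varphi$ from the objects
\[
Y(\varphi,O)=(\varphi,\vv|_O),
\]
where $\varphi$ ranges over the steps with domain $U$. Fix such a step, with
kernel $U'$ and image $T$. Its \emph{children} are the orbits of $U'$ in $O$.
For any child $O_0$, the list $(\varphi^{-1}(t)O_0)_{t\in T}$ contains all of
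them. If $\varphi$ is small, we compute by repeated pairing the record of
\[
\bigl(\varphi,\ (X(U',\varphi^{-1}(t)O_0))_{t\in T}\bigr)
\]
for each $O_0$. This tuple carries the same information as
$(\varphi,O_0,\vv|_O)$, so forgetting $O_0$ gives the record of $Y(\varphi,O)$.
If $\varphi$ is large and has only one child, we pair $\varphi$ with $X(U',O)$.
In the remaining case $T=\Z_p$ and there are $p$ children. We then call
$Y(\varphi,O)$ a \emph{ring}.

\begin{algorithm}[t]
\caption{Updating one letter}
\label{algo:update}
\begin{algorithmic}
\REQUIRE A version $\vv$, a position $j$, and a letter $a$.
\ENSURE The name of the string obtained by setting $\vv_j:=a$.
\STATE Recompute the record of $X(1,\{j\})$;
\FOR{$i=\ell-1,\dots,0$}
  \FORALL{subgroups $U$ of level $i$}
    \STATE $O:=Uj$;
    \FORALL{steps $\varphi$ with domain $U$}
      \STATE Recompute the record of $Y(\varphi,O)$, by Lemma~\ref{lm:ring} if it
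      is a ring;
    \ENDFOR
    \STATE Forget $\varphi$ to obtain the record of $X(U,O)$;
  \ENDFOR
\ENDFOR
\STATE Recompute the pairings on the path from the orbit $Gj$ to the root;
\RETURN the name at the root;
\end{algorithmic}
\end{algorithm}

\subsection*{Rings}

In a ring, fix a child $O_0$ and put $O_j=\varphi^{-1}(j)O_0$ for $j\in\Z_p$. The
\emph{items} of the ring are the objects $x_j=(\varphi,X(U',O_j))$. An update
changes at most one item. If an element of $G$ maps one ring to another, it maps
step to step, and so it maps items to items by a rotation of the indices.

The names of the items do not determine the orbit of the ring, since one group
element has to match all the items at once. Nor is it enough to name all windows
of some small length: two distant items may constrain the group in a way that the
items between them do not. We let each item look back as far as it needs to.

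Let $S_j$ be the stabiliser of $x_j$ in $G$. For $0\le t<p$ put
\[
S(j,t)=S_{j-1}\cap S_{j-2}\cap\dots\cap S_{j-t},\qquad S(j,0)=G .
\]
The \emph{reach} $\rho(j)$ is the least $t$ with $S(j,t)\le S_j$, or $p-1$ if there
is none. Let $t_1<\dots<t_k$ be those $t$ with $1\le t\le\rho(j)$ and
$S(j,t)\ne S(j,t-1)$. We call them the \emph{drops} of $j$. By Lagrange's theorem,
$k\le\log|G|$. The \emph{symbol} $\sigma_j$ is the dictionary number of the key
\[
\bigl(t_1,\dots,t_k;\ \text{the name of }(x_j,x_{j-t_1},\dots,x_{j-t_k})\bigr).
\]

\begin{lemma}
\label{lm:complete}
Let $(x_j)$ and $(x'_j)$ be the items of two rings of length $p$, possibly from
different versions, with symbols $\sigma_j$ and $\sigma'_j$. There is $g\in G$
with $gx_j=x'_j$ for all $j$ if and only if $\sigma_j=\sigma'_j$ for all $j$.
\end{lemma}

\begin{proof}
Such an element $g$ conjugates the stabilisers, so it preserves reaches, drops and
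symbols.

Conversely, suppose that the symbols agree. We show by induction on
$j=0,\dots,p-1$ that some element maps $x_0,\dots,x_j$ to $x'_0,\dots,x'_j$. Let
$g$ do this for the indices below $j$; for $j=0$ take $g=1$. Since
$\sigma_j=\sigma'_j$, some $h\in G$ maps $x_j$ to $x'_j$ and maps $x_{j-t}$ to
$x'_{j-t}$ for every drop $t$ of $j$. Then $h^{-1}g$ fixes $x_{j-t}$ for every
drop $t\le j$. By the definition of the drops,
\[
h^{-1}g\in S\bigl(j,\min(j,\rho(j))\bigr).
\]
If $\rho(j)\ge j$, then $h$ agrees with $g$ on $x_0,\dots,x_{j-1}$, and $h$ is the
required element. If $\rho(j)<j$, then $\rho(j)<p-1$, and so
$S(j,\rho(j))\le S_j$. Hence $gx_j=hx_j=x'_j$, and $g$ is the required element.
\end{proof}

A reach may extend around the whole ring. Nevertheless, only a few reaches cover
any given item.

\begin{lemma}
\label{lm:local}
Changing one item changes at most $1+\log|G|$ symbols. With a suitable auxiliary
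tree, locating and recomputing them is cheap.
\end{lemma}

\begin{proof}
Suppose that $x_i$ changes, and let $j=i+t$ with $1\le t<p$. If $S(j,t-1)\le S_j$,
then $\rho(j)<t$ both before and after the change, and $\sigma_j$ is unaffected.
Since $S(j,t-1)=S_{i+1}\cap\dots\cap S_{j-1}$, the remaining indices $j$ are those
at which the chain
\[
G\ \ge\ S_{i+1}\ \ge\ S_{i+1}\cap S_{i+2}\ \ge\ \cdots\ \ge\
S_{i+1}\cap\dots\cap S_{i+p-1}
\]
decreases strictly. There are at most $\log|G|$ of them.

Keep a balanced binary tree on $0,\dots,p-1$. Its leaves hold the records of the
items, and each node holds the intersection of the groups $S_j$ below it. One
change is absorbed by $O(\log p)$ intersections. Given a subgroup $M$, an index
and a direction, we can find the nearest $j$ with $M\not\le S_j$ by $O(\log p)$
containment tests in this tree. Repeating the search with $M\cap S_j$ in place of
$M$ lists the strict decreases of a chain. This finds the affected indices and
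the drops of each. Each symbol then takes at most $\log|G|$ pairings.
\end{proof}

\begin{example}
Let $G=\Z_5\times\Z_3$ act by translations on a torus with five columns of height
three, and take the series $G\rhd\Z_3\rhd1$. The items of the top ring are the
columns, say
\[
x_0=100,\quad x_1=000,\quad x_2=010,\quad x_3=111,\quad x_4=001 .
\]
Then $S_1=S_3=\Z_3$, and the other stabilisers are trivial. The drops of column
$2$ are $1$ and $2$. Its symbol says that the column to its left is $000$, and
that the column before that is a copy of $x_2$ shifted back by one place. If a
letter of column $1$ changes, only $\sigma_1$ and $\sigma_2$ need to be recomputed.
\hfill$\blacksquare$
\end{example}

\begin{lemma}
\label{lm:ring}
The record of a ring can be maintained cheaply when one item changes.
\end{lemma}

\begin{proof}
Store $\sigma=\sigma_0\cdots\sigma_{p-1}$ as in Proposition~\ref{prop:msu}, and
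update it by Lemma~\ref{lm:local}.

\emph{Pointed rings.} We can produce the record of
$Z_j=(x_j,x_{j+1},\dots,x_{j+p-1})$ for any $j$. By Lemma~\ref{lm:complete}, the
signature of the rotation of $\sigma$ that starts at $j$ can serve as its key. Let
$K_j$ be the subtuple formed by $x_j$ and the items at which the chain
$S_j\ge S_j\cap S_{j+1}\ge\cdots$ decreases strictly. Its record is cheap. The map
$Z_j\mapsto K_j$ is equivariant, and the two objects have the same stabiliser. So
it is a bijection between their orbits. We pull the base point back along this
bijection, and then the coset of $Z_j$ is that of $K_j$.

\emph{Choosing the starting point.} Let $R_j=\sigma_j\sigma_{j+1}\cdots$ be the
infinite periodic word that starts at $j$. If $\sigma$ is not constant then, $p$
being prime, these $p$ words are distinct. Let $R_{j^*}$ be the least. For
$0\le i<j<p$, put $\delta=j-i$. In a \emph{duel} between $i$ and $j$, the index
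$j$ wins if the first $\delta$ symbols of $R_j$ form a strictly smaller word than
those of $R_i$. Otherwise $i$ wins.

The index $j^*$ never loses. This is clear if the two prefixes differ, or if
$j^*=i$. If both prefixes equal $\alpha$, then $R_i=\alpha R_j$ and
$R_j=\alpha R_{j+\delta}$. So $R_j<R_i$ implies $R_{j+\delta}<R_j$, and therefore
$j\ne j^*$.

Maintain a knockout tournament on the dyadic intervals of $\{0,\dots,p-1\}$. The
winner of $[a,a+2^h)$ depends only on the symbols at positions $[a,a+2^{h+1})$
modulo $p$. Changing a symbol thus affects $O(1)$ nodes of each height. Each duel
is one comparison of substrings of $\sigma\sigma$. So the tournament is cheap to
maintain, and its winner is $j^*$ whenever $\sigma$ is not constant.

\emph{The record.} We test whether $\sigma$ is constant by comparing it with its
rotation by one place. If it is not, then $Z_{j^*}$ is determined equivariantly by
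the ring, since symbols and their order never change. We use the name of
$Z_{j^*}$ as the key, and its coset as the coset of the ring.

If $\sigma$ is constant, then all the $Z_j$ lie in one orbit, whose name we use as
the key. Let $z$ be its base point, and let $g_0B$ and $g_1B$ be the cosets of
$Z_0$ and $Z_1$. The base point of the ring is the ring underlying $z$. Its
stabiliser acts on its items by rotations, with kernel $B$, and $g_0^{-1}g_1$
rotates them by one place. So the coset of the ring is
$g_0\langle B,g_0^{-1}g_1\rangle$.
\end{proof}

\head{Summing up.}
Algorithm~\ref{algo:update} visits at most $w\ell$ steps, and each visit is cheap.
It then makes $O(\log n)$ pairings. The records of boxes that do not contain the
changed position remain valid. The data for $0^n$ are computed level by level in
time polynomial in $n$ and $w$. This proves Theorem~\ref{th:main} with update time
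polynomial in $w$, $L$ and $\log|G|$.

\begin{remark}
Within this time bound we obtain more than a name. The records of two versions
give their stabilisers and, if the names agree, an element of $G$ that maps one
to the other. A letter may also contain a bounded number of process identifiers,
on which $G$ acts. Only level $\ell$ changes: we pair the record of the position
with the records of those identifiers.
\end{remark}

\section{Replacing the order by the rank}
\label{sec:rank}

The bound of Section~\ref{sec:reduce} does not yet cover cyclic groups, for which
$\log|G|$ can be about $\sqrt{n\log n}$. Lin and Zhou split their congruences into
prime powers. We show that the primes larger than the width can be split off in a
similar way in any group.

Call a prime $p$ \emph{large} if $p>w$ and $p$ divides $|G|$. Let $P_p$ be a Sylow
$p$-subgroup. For a set $\pi$ of large primes, let $R_\pi$ be generated by the
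groups $P_p$ with $p$ large and $p\notin\pi$.

\begin{lemma}
\label{lm:sylow}
For each large prime $p$, the group $P_p$ is normal in $G$. The quotient
$G_\pi=G/R_\pi$ has a composition series of width at most $w$ and a faithful
permutation representation of degree at most $n+w\ell$, both computable in time
polynomial in $n$ and $w$. Moreover, $\log|G_\pi|\le(w+|\pi|)\,r\log n$.
\end{lemma}

\begin{proof}
Let $K$ be the kernel of the action of $G$ on the steps. All orbits of this action
have size at most $w$, so no large prime divides $|G:K|$. The groups $K\cap U_i$
form a central series of $K$, so $K$ is nilpotent. Hence $P_p$ is the unique Sylow
$p$-subgroup of $K$, and it is normal in $G$.

The image of the given series, with repetitions removed, has width at most $w$.
Let $G$ act on the steps and on the orbits of $R_\pi$ in $[n]$. The kernel lies
between $R_\pi$ and $K$, so it is $R_\pi\times N$ with $|N|$ coprime to $|R_\pi|$.
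On each orbit of $R_\pi$, the group induced by $N$ centralises a transitive group.
It is therefore semiregular, and its order divides the length of the orbit, which
divides $|R_\pi|$. Thus $N=1$.

A Sylow $p$-subgroup of $\Sym_n$ is a direct product of iterated wreath products
of $\Z_p$, each of depth at most $\log_pn$. So every $p$-subgroup of $G$ has a
normal series with at most $\log_pn$ elementary abelian factors, each of order at
most $p^r$. Its order is at most $n^r$. Finally, at most $w+|\pi|$ primes divide
$|G_\pi|$.
\end{proof}

Write $R=R_\emptyset$. It is the direct product of the groups $P_p$ with $p$
large. For an orbit $\Delta$ of $G$ on $[n]$, let $\pi(\Delta)$ be the set of large
primes that divide $|\Delta|$. It has at most $\log n$ elements. If $p$ is large
and $p\notin\pi(\Delta)$, then $P_p$ acts trivially on $\Delta$, because its orbits
in $\Delta$ all have the same length. For a string $\vv$, define
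\begin{align*}
y_{\Delta,p}&=\text{the $R_{\{p\}}$-orbit of }\vv|_\Delta\quad(p\in\pi(\Delta)),
& z_\Delta&=\text{the $R$-orbit of }\vv|_\Delta,\\
y_p&=(y_{\Delta,p})_{\Delta\,:\,p\in\pi(\Delta)},
& z_p&=\text{the $R$-orbit of }y_p .
\end{align*}
Let $z(\vv)$ be the tuple of all the $z_\Delta$ and $z_p$. The group $G$ acts on
$\vv|_\Delta$ through $G_{\pi(\Delta)}$, on $y_p$ through $G_{\{p\}}$, and on
$z(\vv)$ through $G_\emptyset$.

\begin{lemma}
\label{lm:split}
Two strings $\vv$ and $\vv'$ lie in the same $G$-orbit if and only if $z(\vv)$ and
$z(\vv')$ do.
\end{lemma}

\begin{proof}
The map $z$ is equivariant, so it suffices to show that $z(\vv)=z(\vv')$ implies
$\vv'\in R\vv$. For each large $p$, some $f_p\in P_p$ maps $y_p$ to $y'_p$. The
other factors of $R$ fix $y_p$. After replacing $\vv$ by $(\prod_pf_p)\vv$, we may
therefore assume that $y_p=y'_p$ for all $p$.

Fix $\Delta$, and let $S$ be the stabiliser of $\vv|_\Delta$ in $R$. Since
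$z_\Delta=z'_\Delta$, we have $\vv'|_\Delta=e(\vv|_\Delta)$ for some $e\in R$. For
$p\in\pi(\Delta)$, the equality $y_{\Delta,p}=y'_{\Delta,p}$ gives
$e\in R_{\{p\}}S$. As $S$ is the direct product of its Sylow subgroups, the
component of $e$ in $P_p$ lies in $S$. The other components of $e$ act trivially on
$\Delta$. Hence $e\in S$ and $\vv'|_\Delta=\vv|_\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For each orbit $\Delta$, maintain the record of $\vv|_\Delta$ in $G_{\pi(\Delta)}$
as in Section~\ref{sec:reduce}. For each large $p$, maintain the record of $y_p$ in
$G_{\{p\}}$ by a balanced tree of pairings. Do the same for $z(\vv)$ in
$G_\emptyset$, and return its name. This is correct by Lemma~\ref{lm:split}.

The leaves of these trees are orbits $Nx$ of a normal subgroup $N$, where the
record of $x$ is known. The objects $Nx$ and $Nx'$ lie in the same orbit exactly
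when $x$ and $x'$ do. So we keep the name of $x$ as the key, take $Nx_0$ as the
base point, and map the coset to the quotient group. The quotient maps are
evaluated as in Lemma~\ref{lm:arith}(a).

An update affects one orbit $\Delta$, one leaf in each of at most $\log n$ trees
for the $y_p$, and at most $1+\log n$ leaves of the last tree. By
Lemma~\ref{lm:sylow}, every group involved has width at most $w$, and the logarithm
of its order is at most $(w+\log n)\,r\log n$. The update time is therefore
$(rwL)^{O(1)}$. There are at most $2n+1$ groups to preprocess.
\end{proof}

We now bound the width. Together with Theorem~\ref{th:main}, this gives the table
in the introduction.

\begin{theorem}
\label{th:width}
Let $G\le\Sym_n$ have rank $r$. A composition series of the following width can be
computed in polynomial time:
\begin{enumerate}
\item[(a)] at most $j$, if $G$ has a nilpotent normal subgroup of index $j$;
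\item[(b)] at most $(2r)^{O_d(1)}$, if all composition factors of $G$ have order at
most a constant $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Compute a chief series. A nilpotent normal subgroup centralises every chief
factor, so in case (a) any refinement will do.

In case (b), a chief factor is either $\F_p^k$ with $p\le d$, or $T^k$ with $T$
nonabelian simple and $|T|\le d$. In both cases it contains an elementary abelian
group of rank $k$, so $k\le r$. The group $G$ acts linearly on $\F_p^k$, or
permutes the $k$ copies of $T$. Lemma~\ref{lm:flag} in the appendix gives a maximal
chain of subspaces, or of sets of copies, in which each member has at most $k^c$
images. Here $c$ depends only on $d$. Refine the chief factor by this chain. Two
consecutive members are stabilised by a subgroup of index at most $r^{2c}$, which
induces at most $d!$ automorphisms on their quotient. So the width is at most
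$d!\,r^{2c}$.
\end{proof}

Some groups of large rank, such as the symmetry groups of trees, are covered by
composing data structures. A \emph{disjoint product} acts independently on disjoint
sets of positions. The \emph{wreath product} $H\wr K$ acts by independent copies of
$H$ on blocks that are permuted by $K$.

\begin{corollary}
\label{cor:products}
Suppose that $G\le\Sym_n$ is given by an expression that forms disjoint and wreath
products of full symmetric groups and of groups of rank at most $r$, the latter
with composition series of width at most $w$. Then the bounds of
Theorem~\ref{th:main} hold for $G$.
\end{corollary}

\begin{proof}
For a full symmetric group, store the letters that occur in a binary trie, with
their multiplicities. Name each node through the dictionary, by its multiplicity
and the names of its children. The name of the root identifies the orbit.

For $H\wr K$, keep one version of the structure for $H$ for each block. Use their
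names as the letters of the structure for $K$, renumbered so that the all-zero
block has name $0$. A disjoint product is treated in the same way, with one
structure for each factor and with $K$ trivial.

Merge nested disjoint products, and remove wreath factors of degree $1$. By
induction on the expression, an update then causes at most $3\log n-1$ updates of
basic structures when $n\ge2$, and at most $3\log n-2$ if the expression is not a
disjoint product.
\end{proof}

For general groups, the dependence on the rank cannot be removed. The \emph{online
matrix-vector (OMv) conjecture} \cite{HKNS15} says that no randomised algorithm
multiplies a Boolean $N\times N$ matrix by $N$ vectors, presented one at a time, in
total time $O(N^{3-\varepsilon})$ for some $\varepsilon>0$. As shown in
\cite{HKNS15}, it implies the same lower bound for the following task, even with
polynomial preprocessing of the matrix $M$ and error probability $1/3$. Given $N$
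pairs of sets $I,J\subseteq[N]$, one pair at a time, decide for each whether
$M_{ij}=1$ for some $i\in I$ and $j\in J$.

\begin{theorem}
\label{th:lower}
Assume the OMv conjecture, and let $\varepsilon>0$. No algorithm with polynomial
preprocessing time solves the dynamic orbit problem for all elementary abelian
$2$-groups of rank $r$ and degree $n=4r$ in amortised time
$r^{1-\varepsilon}L^{O(1)}$ per update. This holds even for binary strings.
\end{theorem}

\begin{proof}
Given $M$, take a pair of positions for each row and for each column. Let
$g\in G=\F_2^N$ swap the pair of column $j$ if $g_j=1$, and the pair of row $i$ if
$(Mg)_i=1$ over $\F_2$. This action is faithful, with $r=N$ and $n=4N$.

Given $I$ and $J$, let $y$ be the indicator vector of a uniformly random subset of
$J$. Form two strings. In both, the pair of row $i$ reads $01$ if $i\in I$ and $00$
otherwise. In the first, every column pair reads $01$. In the second, the pair of
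column $j$ reads $10$ if $y_j=1$ and $01$ otherwise. This takes $O(N)$ updates.

Only $g=y$ can map the first string to the second, and it does so exactly when
$(My)_i=0$ for all $i\in I$. This always holds if $M$ vanishes on $I\times J$.
Otherwise it fails with probability at least $1/2$. With $O(\log N)$ repetitions
for each pair, all $N$ answers are correct with probability at least $2/3$. We make
$O(N^2\log N)$ updates, which would take total time
$N^{3-\varepsilon}(\log N)^{O(1)}$.
\end{proof}

Since $n=4r$ here, for abelian groups of unrestricted rank an update conditionally
costs almost as much as reading the whole configuration.

\section{Future work}
\label{sec:future}

The main question left open is whether the dependence on the width is necessary.
The simplest test case is the group of maps $x\mapsto ax+b$ on $\Z_p$, which has
rank at most $2$ and width $p-1$. Our method would maintain a separate ring for
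each multiplier $a$. The full automorphism group of the hypercube is another case
of practical interest that we do not cover. It would also be useful to reduce the
exponents for rings and tori, and to measure the method in an explicit-state model
checker.

\appendix

\section{Completing the proof of Theorem~\ref{th:width}}

We use the theorem of Babai, Cameron and P\'alfy \cite{BCP82}: for each $d$ there is
$c_0$ such that a primitive group of degree $s$, all of whose composition factors
have order at most $d$, has order at most $s^{c_0}$. For Clifford's theorem and the
generalised Fitting subgroup, see \cite{Asch}. The recursion below follows
\cite{Luks82,Luks92,LM11}.

\begin{lemma}
\label{lm:flag}
For each $d$ there is $c$ with the following property. Let $H$ be a group whose
composition factors have order at most $d$. Suppose that $H$ acts on a set of $k$
points, or linearly on $V=\F_p^k$ with $p\le d$. Then there is a maximal chain of
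subsets, or of subspaces, in which each member has at most $k^c$ images under $H$.
If $H$ is a quotient of a permutation group, the chain can be found in polynomial
time for fixed $d$.
\end{lemma}

\begin{proof}
We use induction on $k$, and may assume that $k\ge2$ and that the action is
faithful. If there is a nontrivial proper invariant subset or subspace, we join a
chain for it to a chain for the complement or the quotient.

Otherwise, it suffices to find a partition, or a direct sum decomposition, into
$s\ge2$ parts of equal size, together with a subgroup $H_0$ of index at most $s^c$
that preserves every part. Join the chains for $H_0$ on the parts. Each member of
the result has at most $(k/s)^c$ images under $H_0$, and hence at most $k^c$ under
$H$.

If $H$ permutes the parts of some nontrivial decomposition transitively, merge
parts until this action is primitive, and let $H_0$ be its kernel. Its index is at
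most $s^{c_0}$. This settles the case of sets.

Now let $H$ be irreducible on $V$. Let $F$ be its Fitting subgroup, and let $E$ be
the product of its components. We construct an abelian normal subgroup $A\le F$ of
$H$, starting from $A=1$. Put $D=C_F(A)$. If $Z(D)\ne A$, replace $A$ by $Z(D)$ and
start again. Otherwise define $B$ by $B/A=Z(D/A)$. If $Z(B)\ne A$, replace $A$ by
$Z(B)$ and start again. The group $A$ grows each time, so we end with
$A=Z(D)=Z(B)$.

If $V$ is not homogeneous for $A$ or for $E$, then by Clifford's theorem $H$ permutes
the homogeneous components transitively, and we are done. Suppose that it is
homogeneous for both. We show that $|H|\le k^{O_d(1)}$. We can then take $H_0=1$ and
any decomposition into $s=k$ lines.

\emph{The order of $F$.} The linear span of $A$ is a field $\mathbb K$ over which $V$
is a vector space. So $A$ is cyclic, and $|A|$ divides $p^k-1$. For a prime $q\ne p$,
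the $q$-part of $p^k-1$ is at most the $q$-part of $(p^{2(q-1)}-1)k$, by lifting the
exponent. Only primes $q\le d$ divide $|A|$, so $|A|=O_d(k)$. Moreover,
$|F:D|\le|\mathrm{Aut}(A)|\le|A|$.

Taking commutators gives a homomorphism $D\to\mathrm{Hom}(B/A,A)$ with kernel
$C_D(B)$. The target has order at most $|B:A|$, since $A$ is cyclic, and the
restriction to $B$ has kernel $Z(B)=A$. Hence $D=B\,C_D(B)$. The normal subgroup
$C_D(B)/A$ of the nilpotent group $D/A$ meets the centre $B/A$ trivially, so it is
trivial. Thus $D=B$. Representatives of the cosets of $A$ in $B$ are
$\mathbb K$-linear maps of $V$. They are eigenvectors for conjugation by $B$, with
pairwise different characters $B\to A\le\mathbb K^\times$. So they are linearly
independent, and $|B:A|\le k^2$. Altogether, $|F|\le|A|^2k^2=O_d(k^4)$.

\emph{The order of $F^*=FE$.} Let $E$ have $t$ components. By homogeneity, the
irreducible constituents of $E$ over the algebraic closure of $\F_p$ are Galois
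conjugate, and so each is faithful. Each is a tensor product of $t$ nontrivial
irreducible modules of perfect groups. Hence $2^t\le k$. Since $Z(E)\le F$, we get
$|F^*|\le|F|\,d^{\,t}=k^{O_d(1)}$.

\emph{The order of $H$.} Take a chief series of $H$ through $F^*$. For each factor $X$
below $F^*$, the group $X\rtimes(H/C_H(X))$ acts faithfully and primitively on $X$. So
$|H:C_H(X)|\le|X|^{c_0}$. The intersection $S$ of these centralisers therefore has
index at most $|F^*|^{c_0}$. The group $S/C_S(F^*)$ stabilises a normal series of
$F^*$, so it is nilpotent. Since $C_H(F^*)\le F^*$, the group $C_S(F^*)$ lies in the
hypercentre of $S$. Thus $S$ is nilpotent and normal in $H$, which gives $S\le F$. We
conclude that $|H|\le|F^*|^{c_0+1}=k^{O_d(1)}$.

The construction uses Fitting subgroups, socles, derived subgroups, centres and
centralisers of normal subgroups in quotients of permutation groups. These can be
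computed in polynomial time \cite{KL90}. So can submodules and homogeneous components
over $\F_p$ for bounded $p$ \cite{Ron90}. The recursion makes fewer than $2k$ calls.
\end{proof}

\end{document}
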